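\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bin}{\mathrm{Binomial}}

\newcommand{\maintext}{Let $\kappa \geq 0$, and let $D$ be the sum of independent demands $D_1, \dots, D_n \in [0,1]$, with availability $\alpha = \P(D < \kappa)$ and absolute throughput $\kappa\tau = \E[\min(D,\kappa)]$. Let $X \sim \Bin(n, \kappa\tau/n)$. Then every convex $f : [0,\infty) \to [0,\infty)$ satisfies
\[
(1-\alpha)\, f(\kappa) \;\leq\; \E[f(\min(D,\kappa))] \;\leq\; \E[f(X)] .
\]
In particular, $1 - \alpha \leq \E[f(X)]/f(\kappa)$ whenever the denominator is nonzero.}

\title{Throughput and Availability by Proportional Rationing: \\ \Large A short proof of the concentration inequality generator}
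\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of \citet{GHSV}. For independent demands of at most one unit each, that theorem bounds the probability of exhausting a resource in terms of the expected amount consumed. Our proof compares capping the total demand with scaling every demand by a fixed factor, chosen to give the same expected consumption. A supporting line shows that the capped total is the less variable of the two, a classical fact about reinsurance. The scaled demands are still independent, and a finite exchange argument compares their sum with a binomial. Markov's inequality completes the proof. We obtain the theorem at full strength, for every supply and every number of demands, and for all non-negative convex test functions.
\end{abstract}

\section{Introduction}

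\citet*{GHSV} introduced the \emph{Soup Kitchen Problem}, which can be put as follows:
\begin{quote}
There are $\kappa$ units of soup and $n$ diners. Each diner independently asks for a random amount between zero and one, and different diners may follow different distributions. Knowing only how much soup is eaten on average, how likely can it be that the pot is emptied?
\end{quote}

If $D$ is the total demand, the amount eaten is $\min(D,\kappa)$. The question asks how the \emph{throughput} $\tau = \E[\min(D,\kappa)]/\kappa$ constrains the \emph{availability} $\alpha = \P(D<\kappa)$. Ganesh et al.\ answer with a family of inequalities indexed by convex functions, and apply it to multi-unit prophet inequalities and to transaction fee mechanisms.

Standard tail bounds do not directly answer the question. The demand $D$ is a sum of independent terms, but its mean is unknown and may exceed $\kappa$. The consumption $\min(D,\kappa)$ has a known mean, but the cap makes the diners' portions dependent.

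We pass to a third random variable that has both independent terms and the known mean. Imagine a second kitchen that has no cap and serves each diner the same fixed fraction
\[
\theta = \frac{\E[\min(D,\kappa)]}{\E[D]}
\]
of their request. Its portions $\theta D_i$ are independent and lie in $[0,1]$, and their total $\theta D$ has mean exactly $\kappa\tau$. As we will see, this total is at least as spread out as the consumption in the real kitchen.

\subsection*{Results}

We prove the main theorem of \citet[Theorem~3]{GHSV} in the following form.

\begin{mainthm}
\maintext
\end{mainthm}

The last inequality is the original statement. The original also assumes that $f$ is strictly increasing at $\kappa$, which we do not need. The proof is the chain
\begin{equation}\label{eq:chain}
(1-\alpha)\, f(\kappa) \;\leq\; \E[f(\min(D,\kappa))] \;\leq\; \E[f(\theta D)] \;\leq\; \E[f(X)] .
\end{equation}
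The first step is Markov's inequality, the second compares the two kitchens, and the third is Hoeffding's binomial comparison. We prove all three from elementary properties of convex functions.

\subsection*{Related Work}

The proof of \citet{GHSV} is the only earlier one we know of. It makes the binomial comparison first, at the mean $\E[D]$, and obtains a bound with $f(\E[D \mid D \geq \kappa])$ in the denominator. Most of the work then goes into removing these two unknown means. The authors reduce to ReLU functions, write the bound as a function of two parameters, and split into cases according to the location of the ReLU's kink. In the main case they construct a level curve by the intermediate value theorem, and show that it is monotone by implicitly differentiating a binomial sum. Scaling first makes all of this unnecessary, because the binomial then has the right mean from the start. Our Theorem~\ref{thm:ration} takes the place of their Theorem~2, their Lemma~1 and the level-curve argument.

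Theorem~\ref{thm:ration} is a known result in insurance. There $\min(D,\kappa)$ is the loss retained under a stop-loss contract, and $\theta D$ is the loss retained under a quota-share contract. That stop-loss is the least risky contract with a given expected retention goes back to \citet{Borch} for the variance, and to \citet{Arrow} and \citet{Ohlin} for general convex criteria. We need only the comparison with quota share, and prove it by the supporting-line argument that is standard in that literature. Shrinking independent summands to reach a prescribed mean is also a familiar way to obtain lower-tail Chernoff bounds from a bound on the mean \citep[Section~5.2.5]{Aspnes}.

The binomial comparison, our Theorem~\ref{thm:binomial}, is due to \citet[Theorem~3]{Hoeffding} for Bernoulli summands, and its extension to $[0,1]$ is standard. \citet{Bentkus} and \citet[Theorem~1.6]{PRW} use it to obtain tail bounds of the same shape as Theorem~\ref{thm:main}, with $\E[D]$ in place of $\kappa\tau$ and for $\kappa > \E[D]$. Ganesh et al.\ prove it in their Lemmas~2 and~3, by an induction followed by differentiation along a path of mean vectors. We use instead the exchange step from a classical proof of the inequality of arithmetic and geometric means \citep[Section~2.6]{HLP}.

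Thus neither comparison is new. Our contribution is the observation that proportional rationing links them, and that together they give the whole theorem.

\section{The Soup Kitchen Problem}

\subsection{Model}

The supply is a real number $\kappa \geq 0$. The demands $D_1, \dots, D_n$, with $n \geq 1$, are independent random variables in $[0,1]$, and $D$ is their sum. We write $\alpha = \P(D<\kappa)$ for the availability and $\kappa\tau = \E[\min(D,\kappa)]$ for the absolute throughput. Only the product $\kappa\tau$ is used, and it equals $0$ when $\kappa = 0$. Note that $0 \leq \kappa\tau \leq \E[D] \leq n$.

Convex always means weakly convex. A convex $f : [0,\infty) \to \R$ is bounded on bounded intervals, so all expectations in Theorems~\ref{thm:ration}--\ref{thm:main} are finite.

\subsection{Limits of Throughput and Availability}

Two comparisons lead to the main theorem. The first says that, at equal expected consumption, a cap produces less variability than proportional rationing.

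\begin{theorem}[Arrow, Ohlin]\label{thm:ration}
Let $D \geq 0$ be a bounded random variable, let $\kappa > 0$, and let $\theta \in [0,1]$ satisfy $\theta\, \E[D] = \E[\min(D,\kappa)]$. Then every convex $f : [0,\infty) \to \R$ satisfies
\[
\E[f(\min(D,\kappa))] \leq \E[f(\theta D)] .
\]
\end{theorem}

The second says that, among sums of $n$ independent portions in $[0,1]$ with a given total mean, the binomial is the most variable.

\begin{theorem}[Hoeffding]\label{thm:binomial}
Let $V_1, \dots, V_n \in [0,1]$ be independent, with $\sum_{i} \E[V_i] = nq$, and let $X \sim \Bin(n,q)$. Then every convex $f : [0,\infty) \to \R$ satisfies
\[
\E[f(V_1 + \dots + V_n)] \leq \E[f(X)] .
\]
\end{theorem}

\begin{theorem}\label{thm:main}
\maintext
\end{theorem}

\subsection{Analysis of Throughput and Availability}

We now give complete proofs of the three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:ration}]
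Since $\min(D,\kappa)$ and $\theta D$ have the same mean, subtracting an affine function from $f$ does not change the claim. Subtract a supporting line at $\kappa$, which exists because $\kappa > 0$. Now $f$ attains its minimum at $\kappa$, so by convexity it is non-increasing on $[0,\kappa]$. For this $f$, the inequality
\[
f(\min(D,\kappa)) \leq f(\theta D)
\]
holds at every outcome. If $D \geq \kappa$, the left side is the minimum of $f$. If $D < \kappa$, the left side is $f(D)$, and $\theta D \leq D < \kappa$. Take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binomial}]
We replace the summands, one or two at a time, by fresh independent Bernoulli variables, without changing the total mean or decreasing $\E[f(\sum_i V_i)]$. In each step, let $R$ be the sum of the variables left alone, and put $g(x) = \E[f(R+x)]$. Then $g$ is convex, and by independence $\E[f(\sum_i V_i)]$ is the expectation of $g$ at the sum of the variables being replaced.

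First replace each $V_i$ in turn by a Bernoulli variable with the same mean $p_i$. Convexity gives $g(V_i) \leq (1-V_i)g(0) + V_i\, g(1)$. Hence $\E[g(V_i)] \leq (1-p_i)g(0) + p_i\, g(1)$, which is the value after the replacement.

All summands are now Bernoulli. If their means are not all $q$, then some $V_i$ and $V_j$ have means $a < q < b$. Expanding over their four outcomes,
\[
\E[g(V_i+V_j)] = g(0) + (a+b)\bigl[g(1)-g(0)\bigr] + ab\,\bigl[g(0)-2g(1)+g(2)\bigr],
\]
and the last bracket is non-negative by convexity. Replace the means $a$ and $b$ by $q$ and $a+b-q$, both of which lie in $[a,b]$. Their sum is unchanged and their product grows by $(q-a)(b-q) > 0$, so the expectation does not decrease. Each such step increases the number of means equal to $q$. After at most $n$ steps all means equal $q$, and the sum is $\Bin(n,q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
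If $\kappa = 0$, then $\alpha = 0$ and $X = 0$, and all three quantities equal $f(0)$. Otherwise, use $0 \leq \kappa\tau \leq \E[D]$ to choose $\theta \in [0,1]$ with $\theta\,\E[D] = \kappa\tau$. We check the three inequalities in~\eqref{eq:chain}. The first holds because $f \geq 0$ and $\min(D,\kappa) = \kappa$ with probability $1-\alpha$. The second is Theorem~\ref{thm:ration}. The third is Theorem~\ref{thm:binomial} applied to the independent variables $V_i = \theta D_i \in [0,1]$, whose means sum to $\kappa\tau$.
\end{proof}

This finishes the proof of the main theorem. The applications in \citet{GHSV} use a version that does not depend on $n$, which follows by taking a limit.

\begin{corollary}\label{cor:poisson}
Under the hypotheses of Theorem~\ref{thm:main}, its conclusions also hold with $X$ replaced by $Y \sim \mathrm{Poisson}(\kappa\tau)$.
\end{corollary}

\begin{proof}
We may assume that $\E[f(Y)] < \infty$. Adding diners with zero demand leaves $D$ unchanged, so Theorem~\ref{thm:main} holds with $X_N \sim \Bin(N,\kappa\tau/N)$ for every $N \geq n$. For each $k$, the probability $\P(X_N = k)$ tends to $\P(Y=k)$ and is at most $(\kappa\tau)^k/k! = e^{\kappa\tau}\,\P(Y=k)$. Dominated convergence gives $\E[f(X_N)] \to \E[f(Y)]$.
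\end{proof}

\section{Conclusions and future work}

The proof treats the supply and the demand model separately. Theorem~\ref{thm:ration} removes the cap and makes no use of independence, while Theorem~\ref{thm:binomial} uses independence and makes no reference to the cap. Any better upper bound on $\E[f(\theta D)]$ can therefore be substituted into~\eqref{eq:chain}. This may help with a question raised by Ganesh et al., who ask for sharper bounds when typical demands are far below their maximum, as Ethereum transactions are.

Our argument simplifies the derivation of their availability bounds and does not tighten them. In particular, it does not address their conjecture that Poisson demand gives the exact worst-case tradeoff for demands in $[0,1]$, which is motivated by the result of \citet{CDL} for demands in $\{0,1\}$.

\end{document}
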